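# Stratified k-DPPs and a Sampling Theorem, Optimal up to Constants, for Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the Laplacian eigenvalues of a connected undirected weighted graph, and let $1\le k<n$. We prove that there is a random set of exactly $k$ vertices from which every signal can be reconstructed linearly, with expected squared error at most $C$ times the squared norm of its component at frequencies $\lambda_{k+1}/C$ and above. The constant $C$ is absolute. For every nonnegative nonincreasing $\varphi$, the same set gives a Nyström approximation of the kernel $\varphi(\mathcal L)$ with expected trace error at most $C\sum_{j>k}\varphi(\lambda_j/C)$. For graph Matérn kernels of any fixed smoothness, this replaces the factor $k+1$ of $k$-DPP sampling by a constant. The proof conditions a determinantal process to have one point in each of a family of clusters. This is an existence result: the constant is large, and no polynomial-time sampler is claimed.

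AMS (2000) *subject classification.* Primary 05C50; Secondary 60G55, 94A20.

*Keywords and phrases.* Determinantal point process, Laplacian kernel, Graph sampling, Nyström approximation, Conductance

## 1 Introduction

Determinantal point processes (DPPs) go back to Macchi (1975) and are now a standard way to choose a small representative subset of a large set (Kulesza and Taskar, 2012). Their fixed-size version, the $k$-DPP, can be sampled by a rapidly mixing Markov chain (Anari et al., 2016). Wehbe and Wicker (2021) applied this chain to the vertices of a graph, with the pseudo-inverse of the normalized Laplacian as kernel. Their analysis bounds the spectrum of the Laplacian with one vertex removed, and they ask what happens when several are removed. Behind this lies a more basic question: how much of a graph can $k$ vertices represent?

One way to measure this is to reconstruct low-frequency signals from their values on the sample (Pesenson, 2008; Anis et al., 2016). For a signal space of dimension $d$, stable reconstruction is possible from $O(d\log d)$ independent samples (Puy et al., 2018) and from $O(d)$ dependent ones (Chen and Price, 2019; Chkifa and Dolbeault, 2024). The DPP of Tremblay et al. (2017) uses exactly $d$ samples. It multiplies the squared approximation error by up to $d+1$, with equality in general position (Dereziński and Warmuth, 2017).

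Another measure is the Nyström error of a kernel. A $k$-DPP comes within a factor $k+1$ of the best approximation of rank $k$ (Deshpande et al., 2006; Belabbas and Wolfe, 2009). It comes within $(k+1)/(k-d+1)$ of the best one of rank $d\le k$, and for general matrices this is essentially optimal (Guruswami and Sinop, 2012). Better factors are known when the eigenvalues decay regularly (Dereziński et al., 2020). For the inverse Laplacian the error is supermodular, which leads to guarantees for greedy selection (Mahalanabis and Štefankovič, 2012; Fornace and Lindsey, 2024; Colbrook, 2026). That argument uses the signs of the entries of the inverse kernel, which are already lost for the square of the Laplacian.

Here we show that on a graph the factor $k+1$ can always be traded for a constant dilation of the frequency axis. There is an absolute constant $C$ with the following property. Every connected undirected weighted graph has, for every $1\le k<n$, a random set $X$ of $k$ vertices and a linear reconstruction $R$ from the values on $X$ such that

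$$\mathbb E\|f-Rf\|^2\le C\sum_{j:\ \lambda_j\ge\lambda_{k+1}/C}\langle f,v_j\rangle^2\qquad\text{for all }f,$$

where the $v_j$ are orthonormal Laplacian eigenvectors. No $k$ samples determine all combinations of $v_1,\dots,v_{k+1}$, so this bandwidth is optimal up to the constant. The same $X$ has expected Nyström error at most $C\sum_{j>k}\varphi(\lambda_j/C)$ for all nonincreasing spectral kernels $\varphi(\mathcal L)$ at once. Nothing is assumed about degrees, geometry or the growth of the eigenvalues. The proof establishes existence, and it does not give an efficient sampler.

Section 2 recalls what we need about DPPs and Laplacians. In Section 3 we show that a DPP conditioned to have one point per cluster interpolates with constant loss. In Section 4 we construct the clusters and prove the main result, Theorem 3. Section 5 discusses its sharpness and its limits.

## 2 Background

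Vectors carry the Euclidean norm and matrices the operator norm. We write $B_S$ for a principal submatrix, $P_S$ for the projection onto the coordinates in $S$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The $j$-th elementary symmetric function of the eigenvalues of $B$ is $e_j(B)$. Interlacing, the min-max principle, Ky Fan's maximum principle and the Schur product theorem are used as in Horn and Johnson (1985).

**2.1. Determinantal Point Processes.** Let $K$ be a positive semidefinite matrix indexed by $V=\{1,\dots,n\}$, of rank at least $k$. The $k$-DPP with kernel $K$ gives each set $X$ of size $k$ a probability proportional to $\det K_X$.

We say that an $n\times n$ matrix $R$ *reads only* $X$ if its columns outside $X$ vanish. The Nyström error of $X$ is

$$\operatorname{err}_K(X)=\min_{R\text{ reads only }X}\operatorname{tr}\big[(I-R)K(I-R)^T\big].\tag{2.1}$$

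It equals the trace of the Schur complement of $K_X$ in $K$. It is at least the best rank-$|X|$ error, which is the sum of all but the $|X|$ largest eigenvalues of $K$.

**2.2. About the Laplacian and Its Frequencies.** Consider a connected graph on $V$ with a symmetric nonnegative weight matrix $W$ and degree matrix $D$. Given vertex masses $m_x>0$, put

$$\mathcal L=\operatorname{diag}(m)^{-1/2}(D-W)\operatorname{diag}(m)^{-1/2}.$$

Unit masses give the combinatorial Laplacian, and the degrees give the normalized one. Fix orthonormal eigenvectors $v_1,\dots,v_n$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and set $\lambda_{n+1}=\infty$. We write

$$U_l=\operatorname{span}(v_1,\dots,v_l),\qquad U(t)=\operatorname{span}(v_j:\lambda_j<t),\qquad N(t)=\dim U(t).$$

*2.2.1. On Conductance.* Call $(Q,h)$ a *sub-Markov pair* if $Q$ is symmetric, positive semidefinite and entrywise nonnegative, $h$ is a positive vector, and $Qh\le h$ entrywise. For each $t>0$, the matrix $(I+\mathcal L/t)^{-1}$ and the vector $h=\sqrt m$ form such a pair. Indeed, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

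For a sub-Markov pair, put $q(x,y)=Q_{xy}h_xh_y$ and $\kappa(x)=h_x(h-Qh)_x\ge0$, and extend both to sets by summation. If $f_x=h_xg_x$, then

$$f^T(I-Q)f=\frac12\sum_{x,y}q(x,y)(g_x-g_y)^2+\sum_x\kappa(x)g_x^2.\tag{2.2}$$

Thus $Q\preceq I$. Since $(a-b)^2\le2a^2+2b^2$, vectors $f_i$ with disjoint supports satisfy

$$\Big(\sum_if_i\Big)^T(I-Q)\Big(\sum_if_i\Big)\le2\sum_if_i^T(I-Q)f_i.\tag{2.3}$$

For $A\subseteq V$, let $h_A=P_Ah$ and define

$$\operatorname{vol}(A)=\|h_A\|^2,\qquad\partial(A)=h_A^T(I-Q)h_A=q(A,V\setminus A)+\kappa(A).$$

The *conductance* of a nonempty set is $c(A)=\partial(A)/\operatorname{vol}(A)$. Checking one edge at a time gives

$$\partial(B\setminus B')+\partial(B'\setminus B)\le\partial(B)+\partial(B').\tag{2.4}$$

**Theorem 1** (Cheeger inequalities; see Chung, 1997). *Let $(Q,h)$ be a sub-Markov pair and $f_x=h_xg_x$.*

*(i) If $g\ge0$, then*

$$\int_0^\infty\partial(\{g^2>\theta\})\,d\theta\le\big(2\|f\|^2\,f^T(I-Q)f\big)^{1/2}.$$

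*In particular, if also $f\ne0$, its support contains a set of conductance at most $(2f^T(I-Q)f/\|f\|^2)^{1/2}$.*

*(ii) Suppose that $q(B,A\setminus B)\ge\gamma\min(\operatorname{vol}(B),\operatorname{vol}(A\setminus B))$ for all $B\subseteq A$, and that $f\perp h_A$. Then*

$$\frac{\gamma^2}2\|P_Af\|^2\le\frac12\sum_{x,y\in A}q(x,y)(g_x-g_y)^2.$$

## 3 Sampling via Stratified k-DPP

**Definition 1.** *A* scheme *with at most $k$ points is a random pair $(X,R)$, taking finitely many values, such that $|X|\le k$ and $R$ reads only $X$. It is* $\beta$-accurate *for a subspace $U$ if*

$$\mathbb E\|f-Rf\|^2\le\beta\|f-\Pi_Uf\|^2\qquad\text{for all }f\in\mathbb R^n.$$

Such a scheme reproduces every element of $U$ exactly.

Let $\psi_1,\dots,\psi_s$ be unit vectors with disjoint supports $A_1,\dots,A_s$, which we call strata. Let $\Psi$ be the matrix with columns $\psi_i$, and let $P=\sum_iP_{A_i}$. Given an $n\times s$ matrix $T$, write $T[X]$ for its rows indexed by $X$.

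**Algorithm 1** Stratified sampling and interpolation.

1. Draw $X=(x_1,\dots,x_s)\in A_1\times\dots\times A_s$ with probability proportional to $(\det T[X])^2$.
2. Return $Rf=T\,T[X]^{-1}f[X]$.

The law of $X$ is the $s$-DPP with kernel $TT^T$, conditioned to have one point in each stratum. DPPs under partition constraints were studied from the computational side by Celis et al. (2017). The next lemma shows that this conditioning can remove the dependence of the interpolation error on the dimension.

**Lemma 1.** *If $\|PT-\Psi\|\le1/3$, then $T$ has rank $s$, and Algorithm 1 is well defined and $(1+36\|T\|^2)$-accurate for the range of $T$.*

**Proof.** Let $P^\circ=P-\Psi\Psi^T$, an orthogonal projection. Both $\Psi^TT-I$ and $P^\circ T$ have norm at most $1/3$. Replacing $T$ by $T(\Psi^TT)^{-1}$ does not change the algorithm, and it multiplies $\|T\|$ by at most $3/2$. It is therefore enough to prove accuracy $1+16\|T\|^2$ when

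$$\Psi^TT=I,\qquad\|P^\circ T\|\le1/2.$$

First suppose that $\Psi^Tf=0$. Let $\mathbb E_0$ denote expectation over *independent* points $x_i$ with laws $\psi_i^2$, and let $\mathbb E_j$ average over $x_j$ alone. Write $T_x$ for row $x$ of $T$. Define an $s\times s$ matrix $M$ and a vector $y$ row by row:

$$M_i=T_{x_i}/\psi_i(x_i),\qquad y_i=f(x_i)/\psi_i(x_i).$$

The rows $(M_i,y_i)$ are independent and have means $(\mathbf e_i^T,0)$, where $\mathbf e_i$ is a coordinate vector.

Put $\Delta=\det M$ and $z=\operatorname{adj}(M)y$. By multilinearity $\mathbb E_0\Delta=1$, so $\mathbb E_0\Delta^2\ge1$. The law in Algorithm 1 is therefore well defined, and it has density $\Delta^2/\mathbb E_0\Delta^2$ with respect to the independent law. Under it, $Rf=Tz/\Delta$.

Consider the vector $\rho=\Delta f-Tz$. Its entries are

$$\rho(x)=\det\begin{pmatrix}M&y\\T_x&f(x)\end{pmatrix}.$$

The entries of $\rho_j=\mathbb E_j\rho$ are obtained by replacing row $j$ with $(\mathbf e_j^T,0)$. Evaluate the resulting determinant at $x=x_j$, and exchange row $j$ with the last row. This gives

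$$\frac{\rho_j(x_j)}{\psi_j(x_j)}=-\det\begin{pmatrix}M&y\\\mathbf e_j^T&0\end{pmatrix}=z_j.$$

By Cramer's rule, $z_j$ is a determinant whose $j$-th row has mean zero, so $\mathbb E_jz_j=0$. Since $\Psi^T\rho=-z$, we obtain $\psi_j^T\rho_j=0$. As $\rho_j$ does not depend on $x_j$, Jensen's inequality now yields

$$\mathbb E_jz_j^2=\|P_{A_j}\rho_j\|^2=\|(P_{A_j}-\psi_j\psi_j^T)\rho_j\|^2\le\mathbb E_j\|(P_{A_j}-\psi_j\psi_j^T)\rho\|^2.$$

Take full expectations and sum over $j$. By the triangle inequality,

$$(\mathbb E_0\|z\|^2)^{1/2}\le(\mathbb E_0\|P^\circ\rho\|^2)^{1/2}\le(\mathbb E_0\Delta^2)^{1/2}\|P^\circ f\|+\tfrac12(\mathbb E_0\|z\|^2)^{1/2}.$$

Hence, under the law of the algorithm,

$$\mathbb E\|Rf\|^2\le\|T\|^2\,\frac{\mathbb E_0\|z\|^2}{\mathbb E_0\Delta^2}\le4\|T\|^2\|P^\circ f\|^2.\tag{3.1}$$

Now let $f$ be arbitrary. Since $RT=T$, we may assume that $f$ is orthogonal to the range of $T$. The vector $f_0=f-T\Psi^Tf$ satisfies $\Psi^Tf_0=0$ and $\|P^\circ f_0\|\le\frac32\|f\|$. From $Rf=T\Psi^Tf+Rf_0$ and Eq. (3.1) we get $\mathbb E\|Rf\|^2\le16\|T\|^2\|f\|^2$. Finally, $\|f-Rf\|^2=\|f\|^2+\|Rf\|^2$. ∎

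The directions missed by the strata will be handled with a few extra points. The next lemma is essentially the bound of Guruswami and Sinop (2012), combined with a separation argument.

**Lemma 2.** *Let $U'\subseteq U$ be subspaces with $d=\dim U-\dim U'$. Suppose that some scheme with at most $\dim U'$ points is $\beta$-accurate for $U'$. Then for each integer $g\ge0$, some scheme with at most $\dim U+g$ points is $2\beta\big(1+\frac d{g+1}\big)$-accurate for $U$.*

**Proof.** First suppose that $U'=\{0\}$ and $\beta=1$. We may assume $d+g<n$, since otherwise we read every vertex. Put $b=1+d/(g+1)$.

Let $\Sigma\succeq0$ have kernel exactly $U$, and let $B=\Sigma^\dagger$. For each set $S$ of size $n-d-g$ with $\det B_S>0$, define

$$R^S=I-E_SB_S^{-1}E_S^TB,$$

where $E_S$ consists of the columns of $I$ indexed by $S$. This matrix reads only $V\setminus S$ and fixes $U$. Moreover, $\operatorname{tr}[(I-R^S)\Sigma(I-R^S)^T]=\operatorname{tr}B_S^{-1}$. With weights proportional to $\det B_S$, the average of this trace is at most

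$$(d+g+1)\frac{e_{n-d-g-1}(B)}{e_{n-d-g}(B)}=(d+g+1)\frac{e_{g+1}(\Sigma)}{e_g(\Sigma)}\le b\operatorname{tr}\Sigma,\tag{3.2}$$

because $(g+1)e_{g+1}\le e_1e_g$.

Let $\mathcal K$ be the convex hull of the operators $(I-R)^T(I-R)$ on $U^\perp$, where $R$ ranges over the matrices that fix $U$ and read at most $d+g$ vertices. Suppose that $\mathcal K$ misses the open convex set $\{H:H\prec2bI\}$. By separation there is $\Sigma_0\succeq0$ of trace one with $\operatorname{tr}(\Sigma_0H)\ge2b$ for all $H\in\mathcal K$. This contradicts Eq. (3.2) for $\Sigma=\Sigma_0+\Pi_{U^\perp}/(2n)$. So some finite mixture is $2b$-accurate.

In general, draw $(X_1,R_1)$ from the given scheme. The space $Z=(I-R_1)U$ has dimension at most $d$. Given $R_1$, use the first case to draw $(X_2,R_2)$ with at most $d+g$ points and accuracy $2b$ for $Z$. Define $R$ by $I-R=(I-R_2)(I-R_1)$. It reads only $X_1\cup X_2$, and

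$$\mathbb E\|f-Rf\|^2\le2b\,\mathbb E\|(I-R_1)(f-\Pi_Uf)\|^2\le2b\beta\|f-\Pi_Uf\|^2.\qquad∎$$

## 4 Reconstruction Error

**4.1. Finding the Strata.** We need nearly one stratum for each low frequency, with a deficit proportional to the number of intermediate frequencies. The higher-order Cheeger inequalities of Lee et al. (2014) lose factors that grow with the number of sets, so they do not suffice here.

Our argument borrows several ideas. The normalized spectral embedding is that of Lee et al. (2014), and the rounding by random hyperplanes is that of Goemans and Williamson (1995). Sets are improved by smoothing as in Kun (2016), and by a penalized minimum cut in the spirit of Andersen and Lang (2008). Splitting sets into expanders follows Tanaka (2011) and Oveis Gharan and Trevisan (2014).

For a sub-Markov pair, let $s(\eta)$ be the largest number of disjoint nonempty sets of conductance at most $\eta$. Define also

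$$\sigma(A)=\frac{h_A^TQ^2(I-Q)h_A}{\operatorname{vol}(A)}.$$

**Lemma 3.** *Let $\eta>0$. Consider a family of disjoint nonempty sets in which every member $A$ satisfies either*

$$c(A)\le\eta,\qquad\text{or else}\qquad c(A)\le\tfrac1{24}\ \text{ and }\ \sigma(A)\le\eta^2/100.$$

*Then the family has at most $s(\eta)$ members.*

**Proof.** Put $J_A(B)=\partial(B)+2\eta\operatorname{vol}(B\triangle A)$. We claim that $\min_BJ_A(B)\le\eta\operatorname{vol}(A)$. Under the first condition, take $B=A$.

Under the second, let $g_x=(Qh_A)_x/h_x\in[0,1]$. By Theorem 1(i), some $\theta\in[1/4,9/16]$ gives a set $B=\{g^2>\theta\}$ with

$$\partial(B)\le\tfrac{16}5\sqrt{2\sigma(A)}\operatorname{vol}(A)\le\tfrac\eta2\operatorname{vol}(A).$$

Both $\sum_{x\in A}h_x^2(1-g_x)$ and $\sum_{x\notin A}h_x^2g_x$ are at most $\partial(A)$. Also, $g\le3/4$ on $A\setminus B$ and $g>1/2$ on $B\setminus A$. Hence $\operatorname{vol}(B\triangle A)\le6\partial(A)\le\operatorname{vol}(A)/4$, which proves the claim.

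For each $A$, choose a minimizer $B$ of $J_A$ that is minimal for inclusion. It is nonempty, since $J_A(\emptyset)=2\eta\operatorname{vol}(A)$. It also satisfies

$$\partial(B)\le\eta\big(\operatorname{vol}(A)-2\operatorname{vol}(B\triangle A)\big)\le\eta\operatorname{vol}(B).$$

Let $B,B'$ be the sets chosen for distinct members $A,A'$. Since $A\cap A'=\emptyset$, Eq. (2.4) gives

$$J_A(B\setminus B')+J_{A'}(B'\setminus B)\le J_A(B)+J_{A'}(B').$$

So $B\setminus B'$ also minimizes $J_A$, and minimality forces $B\cap B'=\emptyset$. ∎

We first find a constant fraction of the desired sets.

**Lemma 4.** *There is an absolute constant $\delta\in(0,1/10)$ with the following property. Let $Q$ be symmetric and entrywise nonnegative, with $0\preceq Q\preceq I$. Suppose that at least $d\ge1$ of its eigenvalues are $\ge1-\delta$, and that at most $(1+\delta)d$ exceed $\delta$. Then there are at least $\delta d$ disjoint sets $A$ with $\lambda_{\max}(Q_A)\ge1-1/1200$.*

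**Proof.** Put $\eta=1/1200$ and $\alpha=2\sqrt\delta$, and assume $\alpha\le\eta/2$. Let the columns of $\Phi$ be $d$ top orthonormal eigenvectors of $Q$. Put $\Pi=\Phi\Phi^T$, and let $h_x$ be the norm of the row $\Phi_x$. Deleting the vertices with $h_x=0$ preserves the hypotheses, so we assume $h>0$. We have $\|h\|^2=d$ and $\Pi_{xy}\le h_xh_y$.

*Step 1: a sub-Markov pair.* Since $h^TQh\ge\operatorname{tr}(Q\Pi)\ge(1-\delta)d$, we have $\|h-Qh\|^2\le\delta d$. Let $\Omega$ be diagonal with entries $h_x/\max(h_x,(Qh)_x)$, and put $\tilde Q=\Omega Q\Omega$. Then $(\tilde Q,h)$ is a sub-Markov pair. For the rest of the proof, $q,\kappa,\partial,c,\sigma$ and $s(\cdot)$ refer to this pair.

As $(1-\Omega_{xx})h_x\le|(Qh-h)_x|$, the Frobenius norm of $(I-\Omega)\Phi$ is at most $\sqrt{\delta d}$. Therefore

$$h^T\tilde Qh\ge\operatorname{tr}(\tilde Q\Pi)=\|Q^{1/2}\Omega\Phi\|_F^2\ge(\sqrt{1-\delta}-\sqrt\delta)^2d\ge(1-\alpha)d.\tag{4.1}$$

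Define the unit vectors $F_x=\Phi_x/h_x$ and the local energies $\mathcal E(x)=\sum_yq(x,y)\|F_x-F_y\|^2$, summed over sets as usual. By Eq. (4.1),

$$\kappa(V)\le\alpha d,\qquad\mathcal E(V)\le2\alpha d.$$

The matrix $\tilde Q$ has the same eigenvalues as $Q^{1/2}\Omega^2Q^{1/2}\preceq Q$, so at most $(1+\delta)d$ of them exceed $\delta$. By Eq. (4.1), its $d$ largest eigenvalues sum to at least $(1-\alpha)d$. Let $H$ equal $I-\tilde Q$ on the eigenspaces with eigenvalue above $\delta$, and zero on the others. Then

$$\tilde Q^2(I-\tilde Q)\preceq\delta^2I+H,\qquad0\preceq H\preceq I,\qquad\operatorname{tr}H\le(\alpha+\delta)d\le2\alpha d.$$

*Step 2: a large set.* Take a family of $s(\eta)$ disjoint sets of conductance at most $\eta$. Each satisfies $h_A^TQh_A\ge h_A^T\tilde Qh_A\ge(1-\eta)\|h_A\|^2$. So it suffices to show that $s(\eta)\ge\delta d$. Suppose the contrary.

The union $Y$ of the family has volume at least $d/4$. Otherwise

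$$\partial(V\setminus Y)\le\eta d/4+\alpha d\le\eta\operatorname{vol}(V\setminus Y),$$

and $V\setminus Y$ could be added to the family. The sum of $1+\mathcal E(A)+\operatorname{tr}H_A$ over the family is at most $5\alpha d$. Thus some member $A$ satisfies

$$1+\mathcal E(A)+\operatorname{tr}H_A\le20\alpha\operatorname{vol}(A).\tag{4.2}$$

*Step 3: splitting it.* Draw $\ell$ independent standard Gaussian vectors in $\mathbb R^d$. Partition $A$ into cells according to the signs of their inner products with $F_x$. Put $\Gamma_{xy}=\langle F_x,F_y\rangle$. Two vertices $x,y\in A$ share a cell with probability

$$\Big(\frac12+\frac1\pi\arcsin\Gamma_{xy}\Big)^\ell=2^{-\ell}+\sum_{j\ge1}a_j\Gamma_{xy}^j,\qquad a_j\ge0,\quad\sum_ja_j\le1.$$

The matrix with entries $h_xh_y\Gamma_{xy}^j$ is the entrywise product of $\Pi\preceq I$ with a positive semidefinite matrix of unit diagonal. It is therefore $\preceq I$. Summing over the cells $B$, we obtain

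$$\mathbb E\sum_Bh_Bh_B^T\preceq2^{-\ell}h_Ah_A^T+P_A.\tag{4.3}$$

Now pick one cell $B$ with probability proportional to its volume. Take the trace of Eq. (4.3) against $h_Ah_A^T$ and against $H$. With Eq. (4.2), this gives

$$\mathbb E\frac{\operatorname{vol}(B)}{\operatorname{vol}(A)}\le2^{-\ell}+20\alpha,\qquad\mathbb E\,\sigma(B)\le\delta^2+2^{-\ell}+20\alpha.$$

Two vertices are separated with probability at most $\frac\ell2\|F_x-F_y\|$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,c(B)\le c(A)+\frac\ell2\sqrt{\frac{\mathcal E(A)}{\operatorname{vol}(A)}}\le\eta+\ell\sqrt{5\alpha}.$$

Call a cell *good* if $\operatorname{vol}(B)\le\operatorname{vol}(A)/2$, $\sigma(B)\le\eta^2/100$ and $c(B)\le1/24$. By Markov's inequality, the chosen cell fails to be good with probability at most

$$2(2^{-\ell}+20\alpha)+100\eta^{-2}(\delta^2+2^{-\ell}+20\alpha)+24(\eta+\ell\sqrt{5\alpha}).$$

Choose $\ell$ large and then $\delta$ small, so that this is below $1/2$. For some partition, the good cells then carry more than half the volume of $A$, so there are at least two of them. Replacing $A$ by two good cells contradicts Lemma 3. ∎

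We now pass from a constant fraction of the sets to almost all of them.

**Theorem 2.** *There are absolute constants $\varepsilon\in(0,1/4)$ and $C_1$ with the following property. Let $(Q,h)$ be a sub-Markov pair. Suppose that at least $j$ eigenvalues of $Q$ are $\ge1-\varepsilon$, and that at most $j+r$ exceed $\varepsilon$. Then there are at least $j-C_1r$ disjoint sets of conductance at most $10^{-5}$.*

**Proof.** Take $\delta$ from Lemma 4 and put

$$\zeta=\min(10^{-5},\delta/8),\qquad s^*=s(1/24),\qquad r_1=200r/\zeta^2.$$

We require $\varepsilon\le\zeta^2/200$, and we decrease $\varepsilon$ once more below.

*Step 1: expanding sets.* We have $Q^2(I-Q)\preceq\varepsilon I+\Pi'$, where $\Pi'$ is a spectral projection of rank at most $r$. In any disjoint family the vectors $h_A/\|h_A\|$ are orthonormal, so at most $r_1$ members have $\sigma(A)>\zeta^2/100$. Lemma 3 then gives $s(\zeta)\ge s^*-r_1$.

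Take $s(\zeta)$ disjoint sets of conductance at most $\zeta$. Replace each by a nonempty subset of least conductance. Call a member *expanding* if it satisfies the cut condition of Theorem 1(ii) with $\gamma=1/96$.

If $A$ is not expanding, it splits into nonempty sets $B,B'$ with $q(B,B')<\min(\operatorname{vol}(B),\operatorname{vol}(B'))/96$. Since $c(B')\ge c(A)$,

$$\partial(B)=\partial(A)-\partial(B')+2q(B,B')\le\big(\zeta+\tfrac1{48}\big)\operatorname{vol}(B).$$

So $c(B)\le1/24$, and likewise $c(B')\le1/24$. Hence at most $s^*-s(\zeta)\le r_1$ members are not expanding. The expanding members $A_1,\dots,A_{s'}$ thus number $s'\ge s^*-2r_1$.

Let $O$ be the complement of their union, and put $d=j-s'$. If $d\le r/\delta$ we are done, so assume $d>r/\delta$. We check that Lemma 4 applies to $Q_O$.

*Step 2: eigenvalues of $Q_O$ near one.* In the span of the top $j$ eigenvectors of $Q$, the vectors $f$ orthogonal to every $h_{A_i}$ form a space of dimension at least $d$. For such $f$, Theorem 1(ii) and Eq. (2.2) give

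$$\|f-P_Of\|^2\le\varepsilon'\|f\|^2,\qquad\varepsilon'=2\cdot96^2\varepsilon.$$

For small $\varepsilon$, the map $P_O$ is thus injective on this space, and

$$\frac{(P_Of)^T(I-Q)P_Of}{\|P_Of\|^2}\le\frac{(\sqrt\varepsilon+\sqrt{\varepsilon'})^2}{1-\varepsilon'}\le\delta.$$

So at least $d$ eigenvalues of $Q_O$ are $\ge1-\delta$.

*Step 3: the other eigenvalues.* Suppose that $p$ eigenvalues of $Q_O$ exceed $\delta$. Let $v$ lie in the span of their eigenvectors, and let $u$ lie in the span of the $h_{A_i}$. By Eq. (2.3), $u^T(I-Q)u\le2\zeta\|u\|^2$. The supports of $u$ and $v$ are disjoint, so

$$2|u^TQv|=2|u^T(I-Q)v|\le2\sqrt{2\zeta}\,\|u\|\|v\|\le\tfrac12\|u\|^2+4\zeta\|v\|^2.$$

Consequently, when $u+v\ne0$,

$$(u+v)^TQ(u+v)\ge(\tfrac12-2\zeta)\|u\|^2+(\delta-4\zeta)\|v\|^2>\varepsilon\|u+v\|^2.$$

Hence $s'+p\le j+r$, which gives $p\le d+r\le(1+\delta)d$.

Lemma 4 now provides at least $\delta d$ disjoint subsets $A$ of $O$. Apply Theorem 1(i) to a nonnegative top eigenvector of each $Q_A$. This gives a subset of $A$ with conductance at most $\sqrt{2/1200}<1/24$. Therefore $s'+\delta d\le s^*\le s'+2r_1$, and the theorem holds with $C_1=400/(\delta\zeta^2)$. ∎

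**4.2. Sampling Theorem.** From now on, $\Lambda=\varepsilon^{-2}$. Lemma 2 needs spare points, and we obtain them by giving up some directions whose frequencies are not too low.

**Lemma 5.** *There is an absolute constant $C_2$ with the following property. Let $1\le j\le l\le n$ and $p\ge l-j$ be integers, and let $t,\tau>0$ satisfy*

$$\lambda_j\le t,\qquad\lambda_{l+1}\ge\Lambda t,\qquad N(\tau)\le l-p.$$

*Then some scheme with at most $l-p/800$ points is $C_2$-accurate for a subspace $U$ such that*

$$U(\tau/100)\subseteq U\subseteq U_l,\qquad\dim U\ge l-C_2p.$$

**Proof.** Apply Theorem 2 to $Q=(I+\varepsilon\mathcal L/t)^{-1}$ and $h=\sqrt m$, with $r=l-j$. We obtain at least $l-(C_1+1)p$ strata. Let $\mathcal S$ be the span of their vectors $\psi=h_A/\|h_A\|$, and put $\Pi=\Pi_{U_l}$. Since $(1-\varepsilon)(I-\Pi)\preceq I-Q$, Eq. (2.3) gives

$$\|(I-\Pi)u\|\le\|u\|/150\qquad\text{for all }u\in\mathcal S.\tag{4.4}$$

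Let $\Pi_0$ be the projection onto $U(\tau/100)$. Call a stratum *slow* if $\|(I-\Pi_0)\psi\|^2\le1/100$, and *fast* otherwise. We will discard at most $p$ strata, and $\Psi$ and $P$ will refer to those that remain. In each of two cases we construct a subspace $U$ between $U(\tau/100)$ and $U_l$, and a matrix $T$ with range in $U$, such that

$$\dim U\le l-p/400,\qquad\|T\|\le21,\qquad\|PT-\Psi\|\le1/3.\tag{4.5}$$

*Case 1: at most $p$ strata are fast.* Discard them all, and take $U=U(\tau)$ and $T=\Pi_U\Psi$. The matrix $Q'=(I+\mathcal L/\tau)^{-1}$ satisfies

$$\tfrac12(I-\Pi_U)\preceq I-Q'\preceq\tfrac1{100}I+(I-\Pi_0).$$

Each slow stratum thus has $\psi^T(I-Q')\psi\le2/100$. By Eq. (2.3) for $Q'$, we get $\|(I-\Pi_U)\Psi\|^2\le8/100<1/9$. This proves Eq. (4.5).

*Case 2: more than $p$ strata are fast.* Discard exactly $p$ fast strata, and let $\Pi_1=\Pi-\Pi_0$. By Eq. (4.4), each discarded vector has $\|\Pi_1\psi\|^2\ge1/200$. The compression of $\Pi_1$ to the span of these vectors has trace at least $p/200$ and eigenvalues in $[0,1]$. So at least $p/400$ of its eigenvalues are $\ge1/400$.

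Let $\mathcal G$ be the span of the corresponding eigenvectors, and put $Z=\Pi_1\mathcal G$. The map $\Pi_1:\mathcal G\to Z$ has an inverse $\Theta$ of norm at most $20$. Take

$$U=U_l\cap Z^\perp,\qquad T_0=(I-\Theta\Pi_Z)\Psi,\qquad T=\Pi T_0.$$

The space $Z$ lies in $U_l$ and is orthogonal to $U(\tau/100)$. Hence $U$ contains $U(\tau/100)$ and has the required dimension. For $z\in Z$ we have $\Pi_Z\Theta z=\Pi_Z\Pi_1\Theta z=z$. Thus $\Pi_ZT=0$, and the range of $T$ lies in $U$.

Vectors of $\mathcal G$ vanish on the remaining strata, so $PT_0=\Psi$. Also, $T_0$ has range in $\mathcal S$ and norm at most $21$. By Eq. (4.4), $\|T-T_0\|\le21/150$, and Eq. (4.5) follows.

In both cases, Lemma 1 gives a scheme for the range of $T$, whose codimension in $U$ is $d\le(C_1+2)p$. If no stratum remains, we use $R=0$. Apply Lemma 2 with $g=\lfloor(l-\dim U)/2\rfloor$. The resulting scheme has at most $\dim U+g\le l-p/800$ points. Since $g+1\ge p/800$, we may take

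$$C_2=2(1+36\cdot21^2)\big(1+800(C_1+2)\big).$$

Finally, $\dim U\ge\operatorname{rank}T\ge l-(C_1+2)p$. ∎

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C\ge1$ with the following property. For every connected undirected weighted graph, every choice of positive masses and every $1\le k<n$, there is a scheme $(X,R)$ with $|X|=k$ such that:*

*(a) for every $f\in\mathbb R^n$,*

$$\mathbb E\|f-Rf\|^2\le C\sum_{j:\ \lambda_j\ge\lambda_{k+1}/C}\langle f,v_j\rangle^2;$$

*(b) for every $\varphi:[0,\infty)\to[0,\infty)$ that is nonincreasing on $(0,\infty)$,*

$$\mathbb E\operatorname{err}_{\varphi(\mathcal L)}(X)\le\mathbb E\operatorname{tr}\big[(I-R)\varphi(\mathcal L)(I-R)^T\big]\le C\sum_{j>k}\varphi(\lambda_j/C).$$

**Proof.** Put $\lambda=\lambda_{k+1}>0$ and $\tau=\lambda/\Lambda$. Count the nearby eigenvalues on each side of the index $k$:

$$a=k-N(\tau)\ge0,\qquad b=N(\Lambda\lambda)-k\ge1.$$

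We apply Lemma 5 with this $\tau$ and with

$$(j,l,t,p)=\begin{cases}(k,\ k+b,\ \lambda,\ 800b)&\text{if }a\ge800b,\\(k-a,\ k,\ \tau,\ a)&\text{if }a<800b.\end{cases}$$

In both cases its hypotheses hold, and $l\ge k$, $p\le800b$ and $l-p/800\le k$. After adding unused vertices to $X$ if necessary, we obtain a scheme with exactly $k$ points. It is $C_2$-accurate for a subspace $U$ with

$$U(\tau/100)\subseteq U\subseteq U_l,\qquad l-\dim U\le800C_2b.$$

The first inclusion gives (a) for any $C\ge\max(C_2,100\Lambda)$.

For (b), let $K=\varphi(\mathcal L)$ and apply the accuracy bound to the columns of $K^{1/2}$. This bounds the expected trace by $C_2\operatorname{tr}[(I-\Pi_U)K]$. The projection $\Pi_{U_l}-\Pi_U$ has rank at most $800C_2b$, and its range is orthogonal to $U(\tau/100)$. Hence

$$\operatorname{tr}[(I-\Pi_U)K]\le\sum_{i>l}\varphi(\lambda_i)+800C_2\,b\,\varphi(\tau/100).$$

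Each of the $b$ indices $k<i\le k+b$ has $\lambda_i<\Lambda^2\tau$. Therefore

$$b\,\varphi(\tau/100)\le\sum_{i>k}\varphi\Big(\frac{\lambda_i}{100\Lambda^2}\Big).$$

This proves the second inequality of (b) for large enough $C$. The first follows from Eq. (2.1). ∎

**Corollary 1.** *The set $X$ of Theorem 3 satisfies the following for all $\nu,\theta>0$.*

*(i) For the graph Matérn kernel $K=(\theta I+\mathcal L)^{-\nu}$ (Borovitskiy et al., 2021), $\mathbb E\operatorname{err}_K(X)$ is at most $C^{\nu+1}$ times the best rank-$k$ error.*

*(ii) For the heat kernel $K=e^{-\theta\mathcal L}$, we have $\mathbb E\operatorname{err}_K(X)\le C\sum_{j>k}e^{-\theta\lambda_j/C}$.*

*(iii) Removing the rows and columns of $X$ from $\mathcal L^\nu$ gives*

$$\sum_{j>k}\lambda_j^{-\nu}\le\mathbb E\operatorname{tr}\big[((\mathcal L^\nu)_{V\setminus X})^{-1}\big]\le C^{\nu+1}\sum_{j>k}\lambda_j^{-\nu}.$$

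**Proof.** Parts (i) and (ii) follow from Theorem 3(b), using $\theta+\lambda/C\ge(\theta+\lambda)/C$ for (i). The lower bound in (iii) is interlacing.

For the upper bound, take a basis $(f_i)$ of the vectors vanishing on $X$ such that the $\mathcal L^{\nu/2}f_i$ are orthonormal. The trace equals $\sum_i\|f_i\|^2$. Since $Rf_i=0$ and $Rv_1=v_1$,

$$f_i=(I-R)(\mathcal L^\dagger)^{\nu/2}\mathcal L^{\nu/2}f_i.$$

The trace is therefore at most $\|(I-R)(\mathcal L^\dagger)^{\nu/2}\|_F^2$. Apply Theorem 3(b) with $\varphi(0)=0$ and $\varphi(\lambda)=\lambda^{-\nu}$ for $\lambda>0$. ∎

When the spectrum has a large enough gap, the scheme is a single conditioned DPP.

**Corollary 2.** *Suppose that $\lambda_{k+1}\ge\Lambda\lambda_k$. Then there are disjoint sets $A_1,\dots,A_k$ with the following property. Draw $X$ from the $k$-DPP with kernel $\Pi_{U_k}$, conditioned to have one point in each $A_i$, and let $Rf\in U_k$ interpolate $f$ on $X$. Then $\mathbb E\|f-Rf\|^2\le37\|f-\Pi_{U_k}f\|^2$ for all $f$.*

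**Proof.** Argue as for Eq. (4.4), with $j=l=k$, $p=0$ and $t=\lambda_{k+1}/\Lambda$. This gives $k$ strata. Lemma 1 applies to $T=\Pi_{U_k}\Psi$, which has range $U_k$ and norm at most one. ∎

## 5 Discussion and Conclusion

The dilation of frequencies in Theorem 3 cannot be removed. Take the normalized Laplacian of the complete bipartite graph with two equal sides and $n\ge4$ vertices, and let $k=n-1$. Its eigenvalues are $0,1,\dots,1,2$, and $v_n$ has entries $\pm n^{-1/2}$. If $R$ fixes $U_{n-1}$ and does not read a vertex $x$, then $(I-R)v_n=\mathbf e_x/v_n(x)$, whose squared norm is $k+1$. So on this graph, any bandwidth above $\lambda_{k+1}/2$ costs the full factor $k+1$.

The ordinary $k$-DPP does not satisfy Corollary 1(i). Its expected Nyström error is $(k+1)e_{k+1}(K)/e_k(K)$. Join $k$ fixed connected graphs, each with at least one edge, by edges of vanishing weight, and let $\theta\to0$. The $k$ largest eigenvalues of the Matérn kernel tend to infinity while the others converge. The ratio to the best rank-$k$ error then tends to $k+1$.

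Corollary 1(iii) with $\nu=1$ addresses the closing question of Wehbe and Wicker (2021). For every $1\le k<n$, one can remove $k$ vertices so that the remaining principal submatrix of $\mathcal L$ has smallest eigenvalue at least

$$\Big(C^2\sum_{j>k}\lambda_j^{-1}\Big)^{-1}.$$

This bound is positive on every connected graph. It applies to a well-chosen set, whereas their one-vertex bound concerns an arbitrary vertex.

When $N(\lambda_{k+1}/C)\le k/2$, part (a) of Theorem 3 already follows from ordinary oversampling. The content of the theorem is that no such growth condition is needed. It covers graphs with many weakly connected communities of unequal sizes, whether or not the spectrum has a gap.

Two questions remain open. Our constant $C$ is very large, while the example above only forces a dilation of $2$. Also, the proof uses extremal families of sets, a separation argument and a DPP with many partition constraints. It would be useful to replace these by a polynomial-time procedure, starting with a rapidly mixing Markov chain for the law in Algorithm 1.
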